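# A short proof of sixth-order convergence for the MCTC(α) family with the integral divided difference

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ be smooth on an open convex set $D$, and let $\xi$ be a solution of $F(x)=0$ with nonsingular Jacobian. Multistep methods approximate $\xi$ with higher order than Newton's scheme while evaluating the Jacobian only once per iteration. A classical example is Ostrowski's method [4], adapted to systems in [5].

Moscoso-Martínez, Cordero, Torregrosa and Chicharro [1], extending the scalar family of [3], append to Ostrowski's method a third step with parameters $\alpha,\beta,\gamma$. Their main result [1, Theorem 14] gives order six, with an explicit error equation, when $\beta=1+\alpha$ and $\gamma=1-\alpha$. The extended abstract [1] contains no proofs. The same authors also published the journal article [2]; its full text was not available to us, so we make no line-by-line comparison with it.

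Such results are customarily proved by expanding each operator of the scheme, including each inverse, in powers of the error. The closest argument we know, and an economical one, is that of Grau-Sánchez, Noguera and Amat [6, Section 2] for a related sixth-order method. We take from it expansion (5) below and the idea of keeping only the leading term of each intermediate error. Writing the error of a Newton-type step as a matrix times the previous error is classical [7]. For a different family, order six is obtained in [8] using only three derivatives.

In this manuscript, we replace the expansion of the third step by one exact matrix identity, formula (9), whose three terms are each of second order. Only $F'$ is Taylor expanded, and only to degree two. None of the three inverses in the scheme is expanded beyond its constant term. The argument gives local convergence, order at least six and the complete leading error term, for every $n$, every real $\alpha$ and every $F$ of class $C^4$.

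Two points of the statement in [1] need repair, as we prove in Section 3.

- Its error equation is valid in general only for $\alpha=1$. Both coefficients $6$ must be replaced by $5+\alpha$, and it is this corrected equation that we prove.
- For $n\ge2$, the secant equation used in [1] does not determine the divided difference, and does not suffice for a sixth-order error bound. We use the standard integral divided difference, and then extend the result to operators that agree with it up to $\mathcal O(\|x-y\|^2)$.

## 2 Convergence of the parametric family

One iteration of MCTC($\alpha,\beta,\gamma$) takes $x=x^{(k)}$ to $x^+=x^{(k+1)}$ by

$$
\begin{cases}
y=x-J^{-1}F(x),\\
z=y-N^{-1}F(y),\\
x^+=z-WJ^{-1}F(z),
\end{cases}\tag{1}
$$

where

$$
J=F'(x),\qquad M=[x,y;F],\qquad N=2M-J,
$$

$$
u=I-J^{-1}M,\qquad v=M^{-1}J,\qquad W=\alpha I+\beta u+\gamma v.
$$

The divided difference is given by the Genocchi–Hermite formula

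$$
[a,b;F]=\int_0^1F'\big(ta+(1-t)b\big)\,dt,\tag{2}
$$

and satisfies the secant equation $[a,b;F](a-b)=F(a)-F(b)$.

Let $C_q=\frac1{q!}[F'(\xi)]^{-1}F^{(q)}(\xi)$, a symmetric $q$-linear map. To the error $e=e^{(k)}=x^{(k)}-\xi$ we associate the matrices

$$
A=C_2(e,\cdot),\qquad B=C_3(e,e,\cdot),\qquad P=C_2(Ae,\cdot).
$$

We write $\mathcal O_m$ for a vector or matrix of norm at most $K\|e\|^m$ for all small $e$, with $K$ independent of $e$. Thus $A=\mathcal O_1$ and $B,P=\mathcal O_2$.

We need one fact about inverses. If $T=I+\mathcal O_1$, then $T$ is invertible for small $e$ and $T^{-1}=I+\mathcal O_1$. Hence multiplication by $T^{-1}$ changes an $\mathcal O_m$ quantity only by $\mathcal O_{m+1}$.

**Theorem 1 (triparametric family).** *Let $F$ be of class $C^4$ on $D$, with $F(\xi)=0$ and $F'(\xi)$ nonsingular, and let $\alpha,\beta,\gamma\in\mathbb R$. For every $x^{(0)}$ near $\xi$, iteration (1) with divided difference (2) is well defined and converges to $\xi$ with order at least four. Moreover,*

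$$
e^{(k+1)}=(1-\alpha-\gamma)(P-B)Ae+\mathcal O_5.\tag{3}
$$

*Proof.* Replacing $F$ by $[F'(\xi)]^{-1}F(\xi+\cdot)$ translates the iterates by $-\xi$ and leaves $u$, $v$ and $C_q$ unchanged. So we may assume $\xi=0$, $F'(0)=I$ and $x=e$. Taylor's formula gives

$$
F'(w)=I+2C_2(w,\cdot)+3C_3(w,w,\cdot)+\mathcal O(\|w\|^3),\tag{4}
$$

and integrating it in (2) gives

$$
[a,b;F]=I+C_2(a+b,\cdot)+C_3(a,a,\cdot)+C_3(a,b,\cdot)+C_3(b,b,\cdot)+\mathcal O\big((\|a\|+\|b\|)^3\big).\tag{5}
$$

Note also that $F(w)=[w,0;F]\,w$.

*First step.* We have $J=I+2A+3B+\mathcal O_3$ and $[e,0;F]=I+A+\mathcal O_2$. Therefore

$$
y=J^{-1}\big(J-[e,0;F]\big)e=Ae+\mathcal O_3.
$$

*Second step.* With this value of $y$, (5) gives $M=I+A+P+B+\mathcal O_3$ and $[y,0;F]=I+P+\mathcal O_3$. Therefore

$$
N=I+2P-B+\mathcal O_3,\qquad z=N^{-1}\big(N-[y,0;F]\big)y=(P-B)Ae+\mathcal O_5.\tag{6}
$$

*Third step.* Since $J$ and $M$ are $I+\mathcal O_1$, we have $u=\mathcal O_1$, $v=I+\mathcal O_1$ and $W=(\alpha+\gamma)I+\mathcal O_1$. Since $F(z)=z+\mathcal O(\|z\|^2)$,

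$$
x^+=(J-W)J^{-1}z+\mathcal O(\|z\|^2)=(J-W)\big((P-B)Ae+\mathcal O_5\big)+\mathcal O_8.\tag{7}
$$

As $J-W=(1-\alpha-\gamma)I+\mathcal O_1$, this proves (3).

For $x$ in a small enough ball about $0$, these estimates show that $y,z\in D$, that $J$, $M$ and $N$ are invertible, and that $\|x^+\|\le\frac12\|x\|$. By induction, a sequence starting in this ball is well defined, stays in it and converges to $0$. ∎

Formula (7) reduces the main theorem to finding the leading term of the single matrix $J-W$.

**Theorem 2 (uniparametric family).** *Under the hypotheses of Theorem 1, let $\beta=1+\alpha$ and $\gamma=1-\alpha$. For every $x^{(0)}$ near $\xi$, iteration (1) with divided difference (2) converges to $\xi$ with order at least six, and*

$$
e^{(k+1)}=\big((3+\alpha)A^2+2P-B\big)(P-B)Ae+\mathcal O_7.\tag{8}
$$

*Proof.* We keep the normalization above. From $(I-u)v=I$ we get $v=I+uv=I+u+u^2v$, so

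$$
W=I+2u+(1-\alpha)u^2v.
$$

From $Ju=J-M$ we get $J=N+2Ju$. Subtracting gives the exact identity

$$
\boxed{\,J-W=(N-I)+2(J-I)u-(1-\alpha)u^2v.\,}\tag{9}
$$

Now $J-I=2A+\mathcal O_2$, $u=J^{-1}(J-M)=A+\mathcal O_2$ and $v=I+\mathcal O_1$. Together with (6), this gives

$$
J-W=(2P-B)+4A^2-(1-\alpha)A^2+\mathcal O_3.
$$

Substitution in (7) proves (8). Convergence was shown in Theorem 1. ∎

The matrices $A^2=C_2(e,C_2(e,\cdot))$ and $P=C_2(C_2(e,e),\cdot)$ can differ when $n\geq2$. The customary shorthand, used in [1], writes both as $C_2^2e^2$, and writes $B$ as $C_3e^2$ and $Ae$ as $C_2e^2$. In that shorthand, (3) is the error equation of [1, Theorem 13], and (8) reads

$$
e^{(k+1)}=\Big(C_3^2C_2-C_3C_2^3+(5+\alpha)C_2^5-(5+\alpha)C_2^2C_3C_2\Big)e^6+\mathcal O_7.\tag{10}
$$

For $\alpha=1$, this is exactly the equation printed in [1, Theorem 14].

## 3 Sharpness of the statement

This section justifies the two repairs announced in the Introduction. It is not needed for the proofs above. Throughout, $\beta=1+\alpha$ and $\gamma=1-\alpha$.

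### 3.1 Error constant

**Proposition 1 (dependence on α).** *For every $\alpha$, there is a scalar polynomial on which the order is exactly six. For every $\alpha\ne1$, equation (10) with $6$ in place of $5+\alpha$ fails for $F(x)=x+x^2$ at $\xi=0$.*

*Proof.* For $F(x)=x+x^2+cx^3$ we have $C_2=1$ and $C_3=c$, so (8) becomes

$$
x^+=(5+\alpha-c)(1-c)x^6+\mathcal O_7.
$$

The coefficient is nonzero if $c\notin\{1,5+\alpha\}$. For $c=0$ it equals $5+\alpha$, whereas the equation in [1] gives $6$. ∎

The dependence on $\alpha$ can also be checked without (8). For $F(x)=x+x^2$ we have, exactly,

$$
y=\frac{x^2}{1+2x},\qquad z=\frac{y^2}{1+2y},\qquad u=\frac{x-y}{1+2x}.
$$

So the values of $x^+$ for the parameters $\alpha$ and $1$ differ by

$$
(\alpha-1)u^2vJ^{-1}F(z)=(\alpha-1)x^6+\mathcal O_7.
$$

### 3.2 Choice of the divided difference

It was observed in [6, Section 4] that the componentwise divided difference can lower the order of Ostrowski-type methods, while a symmetrized version preserves it. Identity (9) holds for any invertible $M$, so both effects are easy to exhibit here.

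**Proposition 2 (other divided differences).**

*(a) Suppose that (1) uses $M=[x,y;F]+\Delta$, where $[x,y;F]$ is given by (2) and $\Delta=\mathcal O(\|x-y\|^2)$ uniformly near $\xi$. Then Theorem 2 holds with $B-2\Delta$ in place of $B$ in (8).*

*(b) If $M$ is only required to satisfy the secant equation, there need not be any bound $\|e^{(1)}\|\le K\|e^{(0)}\|^6$ near $\xi$, even for a quadratic system in $\mathbb R^2$.*

*Proof.* (a) The first step is unchanged, so $\Delta=\mathcal O_2$. The matrix $N$ changes by $2\Delta$, so (6) and (7) hold with $B-2\Delta$ in place of $B$. The estimates $u=A+\mathcal O_2$ and $v=I+\mathcal O_1$ remain valid, and the rest of the proof is the same.

(b) Take $F(x_1,x_2)=(x_1+x_1x_2,\;x_2+x_1^2)$ and $\xi=0$. The componentwise divided difference

$$
M=\begin{pmatrix}1+y_2&x_1\\x_1+y_1&1\end{pmatrix}
$$

satisfies the secant equation. Here $y=(x_1x_2,\;x_1^2)^T+\mathcal O_3$ and

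$$
N=I+E+\mathcal O_2,\qquad E=\begin{pmatrix}-x_2&x_1\\0&0\end{pmatrix}.
$$

Hence $z=N^{-1}(Ny-F(y))=Ey+\mathcal O_4$, and (9) gives $J-W=E+\mathcal O_2$. By the first equality in (7),

$$
x^+=E^2y+\mathcal O_5=\big(x_1x_2(x_2^2-x_1^2),\;0\big)^T+\mathcal O_5.
$$

At $x=(t,2t)^T$, this is $(6t^4,0)^T+\mathcal O(|t|^5)$. ∎

Part (a) covers the symmetrized operator of [6, Definition 4.1], which is shown there to differ from (2) by $\mathcal O(\|x-y\|^2)$.

## 4 Conclusions

For $C^4$ systems with a nonsingular root and the integral divided difference, sixth-order convergence of MCTC($\alpha$) follows from a quadratic expansion of $F'$ and identity (9). The Newton step leaves an error of order two, and each later step multiplies it by a matrix of order two. The leading terms of these three factors give the error equation (8). It agrees with the equation in [1] for $\alpha=1$ and corrects it for every other $\alpha$.
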